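\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The critical multiplicative inflation for pathwise accuracy of the ensemble transform Kalman filter on generic hyperbolic flows with one unstable direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
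The ensemble transform Kalman filter (ETKF) is commonly run with its ensemble deviations multiplied by a factor $\alpha>1$. We ask whether this inflation is necessary for a perfect model, and how much is needed. We consider uniformly hyperbolic flows whose unstable and neutral directions are observed, bounded observation noise of small scale $\gamma$, and a nondegenerate initial ensemble near the truth. For flows on a Hilbert space with $k$ unstable directions and ensembles of at least $k+2$ members, we prove that the error is $O(\gamma)$ for all time if $C\gamma^{2/3}\le\alpha-1\le\delta_0$, where $\delta_0$ is a fixed constant. We then prove that the exponent $2/3$ is sharp. Take a generic finite-dimensional hyperbolic attractor with $k=1$, any fixed ensemble size $N\ge3$, and noise with a positive Lipschitz density on a ball whose radius is a large multiple of $\gamma$. If $0\le\alpha-1\le c\gamma^{2/3}$, then with probability one the error exceeds $c\gamma^{2/3}\gg\gamma$ at some time. Under an additional open sign condition on a periodic orbit, it exceeds a constant independent of $\gamma$. The failure is caused by stretches of the true trajectory along which the model nonlinearity flattens the ensemble in the direction of the flow.
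\end{abstract}

\section{Introduction}
An ensemble Kalman filter estimates the state of a dynamical system by propagating a finite set of model states and correcting them with noisy observations. The ensemble transform Kalman filter (ETKF) \cite{BEM,HKS} makes this correction deterministically. Since an ensemble with too little spread ignores the data, the deviations from the mean are usually multiplied by an inflation factor $\alpha\ge1$ in each cycle \cite{AA}. This factor is tuned by experiment or estimated adaptively.

For a perfect linear model, the ETKF is a Kalman filter with a low-rank covariance, which concentrates on the unstable and neutral directions \cite{BGA}. For hyperbolic detectable linear models, it is accurate uniformly in time without inflation \cite{CSW}. For perfect nonlinear models, numerical experiments and heuristic arguments indicate that inflation is needed, and they relate this need to the nonlinearity \cite{BRH,Ng,PT,RBC}. Rigorous examples of blow-up are known for specially designed models \cite{KMT}.

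Existing accuracy theorems with inflation give sufficient conditions. Kelly, Law and Stuart \cite{KLS} treat a large additive inflation with full observations, and Sanz-Alonso and Waniorek \cite{SW} allow partial observations. Our starting point is the work of Takeda and Sakajo \cite{TS} on the fully observed ETKF. Without inflation, their bound grows exponentially in time. Their uniform bound of the order of the noise requires a sufficiently large $\alpha$, more members than state variables, and an ensemble that stays in an absorbing ball. This leaves open whether the difference between the two bounds reflects the behavior of the filter and, if so, where the transition occurs.

The closest result in spirit to ours is that of Gonz\'alez-Tokman and Hunt \cite{GH}. They prove that a small, suitably initialized ensemble tracks a uniformly hyperbolic map under small bounded noise. We adopt their pathwise viewpoint. We also follow \cite{TM} in calling a filter accurate when its error scales with the noise. The time-$h$ map of a flow is not hyperbolic, because the direction of the flow is neutral. It is this direction that determines the inflation.

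Let $\gamma$ be the noise scale and put $\delta=\alpha-1$. We assume uniform hyperbolicity of the flow, observations that resolve the unstable and neutral directions, noise bounded by $K\gamma$, and a nondegenerate initial ensemble within $O(\gamma)$ of the truth. For fixed ensemble size $N$ and small $\gamma$, we prove the following.
\begin{itemize}
\item On a Hilbert space, with $k$ unstable directions and $N\ge k+2$, the error is $O(\gamma)$ for all time if $C\gamma^{2/3}\le\delta\le\delta_0$ (Theorem~\ref{thm:upper}).
\item On a generic finite-dimensional attractor with $k=1$, for every $N\ge3$ and random noise that fills a ball with $K$ large, this bound fails almost surely if $0\le\delta\le c\gamma^{2/3}$. Under an additional sign condition, the error almost surely reaches a level independent of $\gamma$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:generic}).
\end{itemize}
In the second setting, inflation is therefore necessary even with a perfect model, full observations and more members than state variables.

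The exponent has a simple heuristic explanation. Let $\gamma\rho$ be the spread in the direction of the flow. In one cycle, inflation increases $\rho$ by $\delta\rho$, and the observation decreases it by a multiple of $\rho^3$. The two effects balance at $\rho\asymp\delta^{1/2}$. The model also bends the ensemble, which changes $\rho$ by $O(\gamma)$. Bending competes with inflation when $\gamma\gtrsim\delta^{3/2}$. The main task is to show that the chaotic signal can use this term to flatten \emph{every} ensemble, whatever its size and shape. We treat the itinerary of the signal as a control and use Lie brackets, as in the control theory of finite sets of points \cite{AS,Su}.

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:results} proves the two theorems, and Section~\ref{sec:discussion} discusses their scope. The appendices contain a geometric lemma and the proof of genericity.

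\section{Filtering problem and algorithm}\label{sec:setup}
\subsection{Notations}
Let $\U$ and $\Y$ be real separable Hilbert spaces. We write $|\cdot|$ for vector and operator norms and $A^*$ for the adjoint. An ensemble $V=[v^{(n)}]_{n=1}^N$ is regarded as an operator $\R^N\to\U$. Its mean is $\overline v$ and its deviation is $dV=V-\overline v\bm1$, where $\bm1=(1,\dots,1)$. For a row vector $a$, the row $a^2$ is its componentwise square. If $a$ is a unit row orthogonal to $\bm 1$, then $\Pi_a$ is the orthogonal projection onto $\{\bm1,a\}^\perp$.

\subsection{State space model}
Let $\Psi_t$, $t\ge0$, be the semiflow of $du/dt=F(u)$ on $\U$. Fix $h>0$ and put $\Psi=\Psi_h$. For a bounded operator $H:\U\to\Y$, the signal and the observations are
\begin{equation}\label{eq:model}
u_j=\Psi(u_{j-1}),\qquad y_j=Hu_j+\xi_j,\qquad |\xi_j|\le K\gamma .
\end{equation}
We take $u_0$ in a compact invariant set $\Lambda$ with the following properties.

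\begin{assumption}\label{a:hyp}
The map $\Psi$ is a homeomorphism of $\Lambda$, and it is $C^3$ with bounded derivatives near $\Lambda$. The field $F$ is continuous and nonzero on $\Lambda$. There is a continuous splitting
\[
\U=E^u(u)\oplus\R F(u)\oplus E^s(u),\qquad \dim E^u(u)=k<\infty,\qquad u\in\Lambda,
\]
such that $D\Psi(u)$ maps $E^u(u)$ onto $E^u(\Psi u)$, $F(u)$ to $F(\Psi u)$, and $E^s(u)$ into $E^s(\Psi u)$. For some $\lambda<1$, the norms of $D\Psi^n|_{E^s}$ and $(D\Psi^n|_{E^u})^{-1}$ are at most $C\lambda^n$.
\end{assumption}

We write the splitting as $x=x^u+(\ell x)F+x^s$, and put $E^{cu}=E^u\oplus\R F$ and $x^{cu}=x-x^s$. The same superscripts apply to the columns of an ensemble. The covector $\ell$ is invariant: $\ell_{\Psi u}D\Psi(u)=\ell_u$.

\begin{assumption}\label{a:obs}
The operator $H$ is injective on $E^{cu}(u)$ for every $u\in\Lambda$.
\end{assumption}

By compactness, $|Hx|\ge c|x|$ on $E^{cu}$. The assumption includes $H=I$.

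\subsection{The ETKF with multiplicative inflation}
The filter uses the observation covariance $\gamma^2I$. We put $\gamma_N=\gamma\sqrt{N-1}$ and normalize the deviation as $X=dV/\gamma_N$, so that the ensemble covariance is $\gamma^2XX^*$.

\begin{definition}
Given $V_0$ and $\alpha=1+\delta\ge1$, the ETKF repeats the following steps.
\begin{enumerate}[label=(\Roman*)]
\item (Prediction) Apply $\Psi$ to each member of $V_{j-1}$. Let $\overline{\wh v}_j$ and $\wh X_j$ be the mean and the normalized deviation of the result.
\item (Inflation) Put $W_j=\alpha\wh X_j$.
\item (Analysis) Put $T_j=(I+W_j^*H^*HW_j)^{-1/2}$ and
\[
X_j=W_jT_j,\qquad \overline v_j=\overline{\wh v}_j+X_jX_j^*H^*(y_j-H\overline{\wh v}_j),\qquad V_j=\overline v_j\bm1+\gamma_NX_j .
\]
\end{enumerate}
\end{definition}

This is the filter studied in \cite{TS}. The pair $(\overline v_j,\gamma^2X_jX_j^*)$ is the Kalman update of $(\overline{\wh v}_j,\gamma^2W_jW_j^*)$.

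Let $e_j=\overline v_j-u_j$ and $\wh e_j=\overline{\wh v}_j-u_j$. When discussing one cycle we drop the index, mark the new quantities by a prime, and write $M=D\Psi(u)$. For small $e$ and bounded $X=[x_n]$, Taylor's formula and the analysis step give
\begin{align}
\wh X&=MX+D^2\Psi(e,X)+\tfrac12\gamma_N[D^2\Psi(x_n,x_n)]_n^\circ+O(|e|^2+\gamma^2),\label{eq:TX}\\
\wh e&=Me+\tfrac12D^2\Psi(e,e)+O(|e|^3+\gamma^2),\label{eq:Te}\\
e'&=\wh e+X'X'^*H^*(\xi'-H\wh e).\label{eq:eup}
\end{align}
Here $\circ$ denotes subtraction of the mean column.

\begin{definition}
Let $L\ge1$. The ensemble $V_0$ is $L$-admissible for $u_0$ if $|e_0|\le L\gamma$, $|X_0|\le L$, and $X_0^{cu}(X_0^{cu})^*\succeq L^{-2}I$ on $E^{cu}(u_0)$.
\end{definition}

Admissibility requires $N\ge k+2$. It does not require the members to be aligned with $E^{cu}$.

\section{Upper and lower bounds for the filtering error}\label{sec:results}
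We equip $E^s$ with an adapted norm $|\cdot|_s$, uniformly equivalent to $|\cdot|$, in which $M$ is a strict contraction. We fix $\delta_0\in(0,1]$ and $\lambda\le\lambda_0<\lambda_1<1$ such that $\alpha M$ contracts this norm by the factor $\lambda_0$ whenever $\delta\le\delta_0$.

\subsection{Uniform accuracy with vanishing inflation}
We regard $J_j=(X_j^{cu}(X_j^{cu})^*)^{-1}$ as a bilinear form on $E^{cu}(u_j)$. The symbol $M^{-i}$ denotes the pullback by $i$ steps on $E^{cu}$. The effective memory of the filter is $n_j=\sum_{i=0}^j\alpha^{-2i}$.

\begin{lemma}\label{lem:info}
Suppose Assumptions~\ref{a:hyp} and~\ref{a:obs} hold, and fix $N,K,L$. There is $C$ such that, for each $\epsilon>0$, there are $c_0,\gamma_0\in(0,1]$ with the following property. If $\gamma\le\gamma_0$, $0\le\delta\le\delta_0$, $V_0$ is $L$-admissible and $n_j\le c_0\gamma^{-2/3}$, then $J_j$ exists and
\begin{gather}
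|e_j|\le C\gamma,\qquad |X_j|\le C,\qquad |X_j^s|\le C(\lambda_1^j+\gamma),\label{eq:bounds}\\
J_j(x,x)\ge C^{-1}\big(|x|^2+n_j|\ell x|^2\big),\qquad |J_j(x,\wt x)|\le C\big(|x||\wt x|+n_j|\ell x||\ell\wt x|\big).\label{eq:J}
\end{gather}
For $j\ge1$, we also have
\begin{equation}\label{eq:Jrec}
J_j=\alpha^{-2}J_{j-1}(M^{-1}\cdot,M^{-1}\cdot)+G_j,\qquad |G_j-\ip{H\cdot}{H\cdot}|\le C(\lambda_1^j+\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $|e_i|\le B\gamma$, $|X_i|\le B$ and $|J_i|\le Bn_i$ for $i<j$. We prove these three bounds up to time $j$ with a constant independent of $B$. Taking $B$ larger than that constant closes the induction. In this proof, $c$ and $C$ are independent of $B$, and $o(1)$ tends to zero with $c_0$ and $\gamma_0$ for fixed $B$.

\emph{Prediction.} By \eqref{eq:TX} and \eqref{eq:Te}, $\wh X=MX+O_B(\gamma)$ and $\wh e=Me+O_B(\gamma^2)$. Since $|T_j|\le1$,
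\begin{equation}\label{eq:stable}
|X_j^s|\le|W_j^s|\le C\lambda_0^j+O_B(\gamma).
\end{equation}
The rows of $J^{1/2}X^{cu}$ are orthonormal, and $J^{1/2}M^{-1}\wh X^{cu}$ differs from this matrix by $O_B(\gamma|J|^{1/2})$. Hence $J^f=(W^{cu}W^{cu*})^{-1}$ exists, and
\begin{equation}\label{eq:Jf}
J^f-\alpha^{-2}J(M^{-1}\cdot,M^{-1}\cdot)=O_B(\gamma|J|^{3/2})=o(1).
\end{equation}
The last equality uses $\gamma n_j^{3/2}\le c_0^{3/2}$.

\emph{Analysis.} Define
\[
Z=W^sW^{cu*}J^f,\quad W^\perp=W^s-ZW^{cu},\quad \wt H=H(I+Z),\quad \Sigma=I+HW^\perp(HW^\perp)^*.
\]
Then $HW=\wt HW^{cu}+HW^\perp$ and $W^\perp W^{cu*}=0$. The $cu$-part of the analysis is therefore the Kalman update with observation operator $\wt H$ and noise covariance $\gamma^2\Sigma$. Its information form is
\begin{equation}\label{eq:infoform}
J'=J^f+\wt H^*\Sigma^{-1}\wt H,\qquad
J'e'^{\,cu}=J^f\wh e^{\,cu}+\wt H^*\Sigma^{-1}(\xi'-H\wh e^{\,s}+HZ\wh e^{\,cu}).
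\end{equation}

\emph{The covariance.} We have $|Zx|^2\le|W^s|^2J^f(x,x)$. Thus \eqref{eq:stable}--\eqref{eq:infoform} imply
\[
J_j(x,x)\le(1+C\lambda_0^{2j})\alpha^{-2}J_{j-1}(M^{-1}x,M^{-1}x)+C|x|^2 .
\]
On $E^{cu}$,
\begin{equation}\label{eq:back}
c|\ell x|\le|M^{-i}x|\le C(\lambda^i|x|+|\ell x|).
\end{equation}
Iteration gives $|J_j|\le Cn_j$. Since $n_j\le j+1$, it follows that $|Z_j|\le C\lambda_1^j+o(1)$. This proves \eqref{eq:Jrec}.

By \eqref{eq:Jf} and \eqref{eq:infoform}, $G_i\succeq-o(1)I$ for all $i\le j$. Moreover, $G_i\succeq cI$ for $i>j_0$, where $j_0$ is independent of $B$. As $J_0\succeq cI$, we obtain $J_i\succeq cI$ for $i\le j_0$, and then
\[
J_j(x,x)\ge c\sum_{i=0}^{\max(j-j_0,0)}\alpha^{-2i}|M^{-i}x|^2 .
\]
This gives the first inequality in \eqref{eq:J}, and hence $|X_j|\le C$. The second follows by summing \eqref{eq:Jrec} and using \eqref{eq:back}.

\emph{The mean.} Put $\Omega_j=\gamma+\sum_{i<j}\lambda_1^i|e_i|$. From \eqref{eq:eup} and \eqref{eq:stable},
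\[
|e_j^s|_s\le\lambda_0|e_{j-1}^s|_s+C\lambda_0^j|e_{j-1}|+C\gamma ,
\]
so $|e_j^s|\le C\Omega_j$. By \eqref{eq:Jf} and \eqref{eq:infoform}, the covector $\pi_j=J_j(e_j^{cu},\cdot)$ satisfies $|\pi_j-\alpha^{-2}\pi_{j-1}M^{-1}|\le C\Omega_j$. Summation gives
\[
|\pi_j(x)|\le C\Omega_j(|x|+n_j|\ell x|).
\]
Taking $x=e_j^{cu}$ and using \eqref{eq:J}, we find $|\ell e_j|\le C\Omega_j$. Taking $x=e_j^u$, we then find
\[
c|e_j^u|^2\le\pi_j(e_j^u)-(\ell e_j)J_j(F,e_j^u)\le C\Omega_j|e_j^u|.
\]
Thus $|e_j|\le C\Omega_j$, and the discrete Gronwall inequality yields $|e_j|\le C\gamma$.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{a:hyp} and~\ref{a:obs} hold. Let $N\ge k+2$ and $K,L\ge1$. There are $C_*,C,\gamma_0>0$ such that, if $\gamma\le\gamma_0$ and
\[
C_*\gamma^{2/3}\le\alpha-1\le\delta_0,
\]
then
\begin{equation}\label{eq:accurate}
\sup_{j\ge0}\,\max_{n}|v_j^{(n)}-u_j|\le C\gamma
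\end{equation}
for every $u_0\in\Lambda$, every $L$-admissible $V_0$, and every noise sequence with $|\xi_j|\le K\gamma$.
\end{thm}

\begin{proof}
We have $n_j\le(1-\alpha^{-2})^{-1}\le2/\delta$ for all $j$. Apply Lemma~\ref{lem:info} with $\epsilon=1$, and take $C_*=2/c_0$.
\end{proof}

\subsection{Dynamics of a thin ensemble}
We now turn to the converse. From here on we put
\[
d=\gamma^{2/3}.
\]
Unless stated otherwise, constants depend only on $F,\Lambda,H,h,N$, and not on $K$ or $L$. The symbol $o(1)$ refers to $\gamma\to0$.

\begin{assumption}\label{a:attr}
The spaces $\U=\R^m$ and $\Y$ are finite-dimensional, $F$ is smooth, $\Lambda$ is a transitive hyperbolic attractor of the flow, and $k=1$.
\end{assumption}

An example is the suspension of a Plykin attractor in $\R^3$. We use the following standard facts \cite{FH}. The splitting is H\"older continuous, and $\Lambda$ has local product structure. Strong unstable curves lie in $\Lambda$, depend continuously on the point, and are expanded with bounded distortion. The stable manifold of each periodic orbit meets $\Lambda$ in a dense set, and any two periodic orbits are joined by heteroclinic orbits.

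Define $g(u)\in E^u(u)$, up to sign, by $\sum_{i\ge0}|HM^{-i}g|^2=1$. Along an orbit we choose the signs so that
\[
g'=\tau Mg,\qquad \tau=(1+|HMg|^2)^{-1/2}=(1-|Hg'|^2)^{1/2}.
\]
The factor $\tau$ stays in a compact subset of $(0,1)$. Let $\nu$ be the covector with $x^u=(\nu x)g$. Let $\omega$ be the unique bounded solution, along complete orbits, of
\[
\omega'=\tau\omega-\ip{Hg'}{HF'}.
\]
Both $g$ and $\omega$ are given by geometrically convergent series, so they are locally H\"older continuous. With $Q=\ell'D^2\Psi(u)$, define
\begin{equation}\label{eq:coeff}
\begin{gathered}
\beta=-\frac{\ip{Hg'}{HF'}}{1+\tau},\qquad q=\tfrac12Q(g,g),\qquad \iota=|HF'|^2,\\
\kappa=\tfrac12Q(F,F)-\omega^2q,\qquad \chi=Q(\omega g+F,F).
\end{gathered}
\end{equation}
Of these five coefficients, only $\beta$ depends on the sign of $g$.

The operator $\mathcal Ax=Mx-g'\ip{Hg'}{HMx}$ satisfies
\begin{equation}\label{eq:calA}
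\mathcal Ag=\tau g',\qquad \mathcal A(\omega g+F)=\omega'g'+F',
\end{equation}
and it agrees with $M$ modulo $E^u$. Put $|x|_*=|\nu x|+A_0(|\ell x|+|x^s|_s)$. For a large fixed $A_0$, both $\tau\mathcal A$ and $\mathcal A|_{\ker\ell}$ are uniform contractions in this norm.

When $\nu X\ne0$, we use the coordinates
\begin{equation}\label{eq:coord}
X=pa+Fr+B,\qquad a=\frac{\nu X}{|\nu X|},\quad p=Xa^*,\quad r=\ell X(I-a^*a),\quad B=X^s(I-a^*a).
\end{equation}
The rows $a$ and $r$ are orthogonal to each other and to $\bm1$. We also put
\[
\rho=|r|,\qquad \Delta=|p-g|_*+|B|_*,\qquad w=\ell e-\frac{\nu e}{\nu p}\,\ell p,\qquad f=e-(\ell e)(\omega g+F).
\]
Thus $\rho$ is the thickness of the ensemble in the direction of the flow, and $w$ is the phase error. When $\Delta$ is small, $w=\ell e+O(\Delta|e|)$, and $|e|$ is comparable to $|w|+|f|$.

\begin{lemma}\label{lem:step}
Suppose Assumptions~\ref{a:hyp}--\ref{a:attr} hold. There are $s_0>0$ and $\lambda_2<1$ such that, if $\delta,\gamma,|e|,\Delta,\rho^2\le s\le s_0$, then
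\begin{align}
\Delta'&\le\lambda_2\Delta+O(\delta+\gamma+|e|+\rho^2),\label{eq:s1}\\
a'&=a+\beta r+O(s),\label{eq:s2}\\
r'&=r-\beta\rho^2a+\gamma_Nq\,\Pi_a(a^2)+O(s\rho+s^2+\gamma s^{1/2}),\label{eq:s3}\\
\rho'^2&=\rho^2+(2Q(e,F)-\iota\rho^2)\rho^2+2\gamma_Nq\ip{a^2}{r}+O(\delta\rho^2+s^{5/2}+\gamma s).\label{eq:s4}
\end{align}
If in addition $\xi'=0$, then
\begin{align}
|f'|_*&\le\lambda_2|f|_*+O(s^2),\label{eq:s5}\\
w'&=w+\kappa w^2-\iota\rho^2w+O\big(s|f|+(s^{3/2}+\gamma)|w|+s^3+\gamma^2\big).\label{eq:s6}
\end{align}
\end{lemma}

\begin{proof}
We mark the coordinates of $(\wh e,W)$ by hats and write $W=\wh p\,\wh a+Y$, where $Y=F'\wh r+\wh B$.

\emph{Prediction and inflation.} Since $\nu'M=\nu/\tau$ and $\wh X=MX+O(|e|+\gamma)$,
\[
\wh a=a+O(|e|+\gamma),\qquad Y=\alpha M(Fr+B)+O(|e|+\gamma).
\]
Multiplying \eqref{eq:TX} by $\wh a^*$ gives
\begin{equation}\label{eq:phat}
\wh p/\alpha=Mp+D^2\Psi(e,g)+O(\gamma+s^{1/2}|e|).
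\end{equation}
The columns of $X$ are $ga_n+O(s^{1/2})$. Applying $\ell'$ to \eqref{eq:TX} therefore shows that $\ell'\wh X$ is the sum of an $O(s)$ multiple of $\wh a$ and a row
\[
\wt r=(1+Q(e,F))r+\gamma_Nq\,\Pi_a(a^2)+O(s^2+\gamma s^{1/2}).
\]
We have $\wh r=\alpha\wt r(I-\wh a^*\wh a)$ and $\wt r\,\wh a^*=O(s\rho+s^2+\gamma s^{1/2})$. Consequently,
\begin{align}
\wh r&=r+\gamma_Nq\,\Pi_a(a^2)+O(s\rho+s^2+\gamma s^{1/2}),\label{eq:rhat}\\
\wh\rho^{\,2}&=(1+2Q(e,F))\rho^2+2\gamma_Nq\ip{a^2}{r}+O(\delta\rho^2+s^{5/2}+\gamma s).\label{eq:rhohat}
\end{align}

Put $z=\nu e/\nu p$. Then $\alpha\nu'\wh e/\nu'\wh p=z+O(s^2)$ and $\ell'\wh p=O(s)$. By \eqref{eq:Te} and \eqref{eq:phat},
\[
\wh w=w+\tfrac12Q(e,e)-zQ(e,g)+O\big((\gamma+s^{3/2})|e|+s^3+\gamma^2\big).
\]
Substitute $e=w(\omega g+F)+O(|f|+s^2)$ and $z=\omega w+O(|f|+s^2)$. The terms containing $Q(g,F)$ cancel. We obtain $\wh w=w+\kappa w^2$, up to the error in \eqref{eq:s6}.

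\emph{Analysis of the deviation.} Put $\wh\tau=(1+|H\wh p|^2)^{-1/2}$. Expand the matrix function $(I+\,\cdot\,)^{-1/2}$ at $|H\wh p|^2\,\wh a^*\wh a$. Since $Y\wh a^*=0$, the first-order perturbation is off-diagonal, and it is multiplied by the divided difference $(\wh\tau-1)/|H\wh p|^2$. Thus
\[
T=I-(1-\wh\tau)\wh a^*\wh a+\wh\tau(\wh a^*\mathsf n+\mathsf n^*\wh a)+O(|Y|^2),\qquad
\mathsf n=-\frac{\wh\tau\,(H\wh p)^*HY}{1+\wh\tau}=\beta r+O(s).
\]
As $\nu'Y=0$, we have $a'=\wh aT/|\wh aT|$. It follows that
\[
a'=\wh a+\mathsf n+O(|Y|^2),\qquad p'=\wh\tau\wh p+O(|Y|^2),\qquad F'r'+B'=Y-(Y\mathsf n^*)\wh a+O(|Y|^3).
\]
Together with \eqref{eq:rhat} and $|Y|=O(\rho+s)$, this proves \eqref{eq:s2} and \eqref{eq:s3}.

The map $p\mapsto Mp/(1+|HMp|^2)^{1/2}$ sends $g$ to $g'$, and its derivative at $g$ is the contraction $\tau\mathcal A$. Moreover, $\alpha M$ contracts $B$, and $|Y|^2=O(\rho^2+\Delta^2+|e|+\gamma)$. This proves \eqref{eq:s1} for small $s_0$.

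\emph{Analysis of $\rho$ and $w$.} For a Gaussian vector $x\sim N(e,\gamma^2XX^*)$, the conditional mean and variance of $\ell x$ given $\nu x=0$ are $w$ and $\gamma^2\rho^2$. The Kalman update is also a Gaussian conditioning, so the two operations commute. Conditioning the forecast on $\nu'x=0$ gives the covariance $\gamma^2YY^*$ and the mean
\[
\wt e=\wh e-\frac{\nu'\wh e}{\nu'\wh p}\,\wh p=wF'+O(|f|+s^2).
\]
Put $v=Y\wh r^*=\rho^2F'+O(s^{3/2})$ and $\Sigma_0=I+HYY^*H^*=I+O(s)$. Then
\[
\rho'^2=\wh\rho^{\,2}-\ip{Hv}{\Sigma_0^{-1}Hv},\qquad w'=\wh w+\ip{Hv}{\Sigma_0^{-1}(\xi'-H\wt e)}.
\]
These identities give \eqref{eq:s4} and \eqref{eq:s6}.

Finally, $X'X'^*=g'g'^*+O(s)$. For $\xi'=0$, this gives $e'=\mathcal Ae+O(s^2)$. Hence $f'=\mathcal Af+O(s^2)$ by \eqref{eq:calA}, which proves \eqref{eq:s5}.
\end{proof}

For constants $A_1,A_2\ge1$ chosen below and small $\eta$, we define the compact set of thin states
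\[
\T(\eta)=\{(u,V):\ u\in\Lambda,\ |e|\le\eta,\ \rho^2\le A_1\eta,\ \Delta\le A_2\eta\}.
\]

\begin{lemma}\label{lem:thin}
Suppose Assumptions~\ref{a:hyp}--\ref{a:attr} hold and $0\le\delta\le d$. There are $A_1,A_2,\eta_0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $d\le\eta\le\eta_0$, $(u,V)\in\T(\eta)$ and $|e'|\le\eta$, then $(u',V')\in\T(\eta)$.
\item Given $K,L$, there is $C_1\ge1$ such that, for small $\gamma$, a filter with an $L$-admissible initial ensemble is in $\T(C_1d)$ at a time $j_1=j_1(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:step} with $s=(A_1+A_2)\eta$. Since $\gamma\le\eta^{3/2}$,
\[
\rho'^2-\rho^2\le C\eta\rho^2-c\rho^4+C\eta^{3/2}\rho+Cs^{5/2}.
\]
Choose $A_1$ so large that the first and third terms sum to at most $c\rho^4/2$ when $\rho^2\ge A_1\eta/2$. Next choose $A_2$ so that \eqref{eq:s1} preserves $\Delta\le A_2\eta$. For small $\eta_0$, the increment above is negative when $\rho^2\ge A_1\eta/2$, and it is less than $A_1\eta/2$ otherwise.

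(ii) Here constants may depend on $K$ and $L$. Apply Lemma~\ref{lem:info} with a small $\epsilon$, and put $j_1=\lfloor c_0/d\rfloor-1$. For $j_1/2\le j\le j_1$, we have $n_j\asymp c_0/d$. The coordinates \eqref{eq:coord} satisfy
\[
\rho^{-2}=J(F,F),\qquad (\nu p)^{-2}=J(g,g)-\rho^2J(g,F)^2,\qquad \ell p=-(\nu p)\rho^2J(g,F).
\]
By \eqref{eq:Jrec},
\[
J_j(g_j,g_j)=\alpha^{-2}\tau^2J_{j-1}(g_{j-1},g_{j-1})+1-\tau^2+O(\lambda_1^j+\epsilon).
\]
Thus $J_j(g_j,g_j)=1+O(\epsilon)+o(1)$ on this time interval. With \eqref{eq:bounds} and \eqref{eq:J}, we get $\rho_j^2=O(d/c_0)$ and $\Delta_j=O(\epsilon)+o(1)$. Fix $\epsilon$ so that $\Delta_j\le s_0$. Iterating \eqref{eq:s1} over the interval gives $\Delta_{j_1}=O(d/c_0)$.
\end{proof}

\subsection{Loss of accuracy with insufficient inflation}
For a periodic orbit $\Orb_i$ with positive unstable multiplier, $g$ can be chosen continuously on $\Orb_i$. We denote the time averages of the coefficients \eqref{eq:coeff} over $\Orb_i$ by $\bar\beta_i,\bar q_i,\bar\iota_i,\bar\kappa_i,\bar\chi_i$.

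\begin{assumption}\label{a:nd}
The set $\Lambda$ contains periodic orbits $\Orb_1,\Orb_2$ with positive unstable multipliers, whose periods are irrational multiples of $h$, such that
\begin{equation}\label{eq:nd}
\bar\beta_1\bar\beta_2\ne0,\qquad |\bar q_1/\bar\beta_1|\ne|\bar q_2/\bar\beta_2|,\qquad \bar\kappa_1\bar\kappa_2>0 .
\end{equation}
\end{assumption}

For the strongest conclusion we also use the sign condition
\begin{equation}\label{eq:sign}
\bar\kappa_1(\bar\kappa_1-2\bar\chi_1)>0 .
\end{equation}
Proposition~\ref{prop:generic} shows that Assumption~\ref{a:nd} is generic and that \eqref{eq:sign} holds on a nonempty open set of flows. Neither condition involves $N$. By irrationality, the Birkhoff averages of $\Psi$ on $\Orb_i$ converge uniformly to the time averages.

We shall drive the filter with exact observations of a \emph{reference path} in $\Lambda$, and take the coordinates relative to that path. It normally follows $\Psi$, but after an analysis step it may \emph{jump} to a nearby point of $\Lambda$. Put $\vartheta=\gamma^l$, where $l\ge3$ is so large that moving the reference point by $O(\vartheta)$ changes the coordinates by $O(\gamma^3)$. Such an $l$ exists by H\"older continuity. Jumps have size at most $\vartheta^2$, and we wait at least $\log(1/\gamma)$ steps between them. Their effect is absorbed by the error terms of Lemma~\ref{lem:step}. That lemma and Lemma~\ref{lem:thin}(i) therefore apply to reference paths.

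Fix heteroclinic orbits from $\Orb_1$ to $\Orb_2$ and back. We may assume that continuation around this cycle preserves the sign of $g$. Otherwise we replace the second orbit by one that makes an additional circuit of the cycle. Orient $g$ along the cycle and put $\mu_i=\bar q_i/\bar\beta_i$, so that $\mu_1\neq\mu_2$. A \emph{transfer} jumps onto one of these heteroclinic orbits, follows it, and jumps onto the other periodic orbit. It can start at any phase and takes $O(\log(1/\gamma))$ steps.

\begin{lemma}\label{lem:flat}
Suppose Assumptions~\ref{a:hyp}--\ref{a:nd} hold. There are $K_0,C_2\ge1$ and $\theta_0\in(0,1]$ with the following property for small $\gamma$. Let $s\le\theta_0d$, let the reference point be on $\Orb_1$, and let the thickness be $\rho_0\ge K_0\gamma^{1/2}$. There is a continuation of the reference path such that, provided the hypotheses of Lemma~\ref{lem:step} persist with this $s$,
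\begin{enumerate}[label=(\roman*)]
\item $\rho_0/C_2\le\rho\le C_2\rho_0$ at each step;
\item it ends on $\Orb_1$ after $O(\rho_0/\gamma)$ steps, with $\rho\le\rho_0/2$;
\item it consists of stays on $\Orb_1$ and $\Orb_2$ of length comparable to $1/\rho_0$, each followed by a transfer.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=r/\rho$. The point $x=(a,b,\log\rho)$ belongs to the manifold
\[
\mathcal M=\{(a,b):\ a,b\text{ orthonormal and orthogonal to }\bm1\}\times\R .
\]
On $\mathcal M$, consider the rotation and shear fields
\begin{equation}\label{eq:fields}
R(x)=(b,-a,0),\qquad S(x)=\big(0,\ \Pi_a(a^2)-\ip{a^2}{b}b,\ \ip{a^2}{b}\big).
\end{equation}
When $\rho^2\ge\gamma$, we have $s\le\rho$. Then \eqref{eq:s2} and \eqref{eq:s3} give, in the ambient Euclidean space,
\[
x'=x+\rho\beta R(x)+\frac{\gamma_Nq}{\rho}S(x)+O(s).
\]
Put $\Theta_j=\sum_{i<j}\rho_i\beta_i$, $\wt x_j=e^{-\Theta_jR}x_j$ and $S_\Theta=e^{-\Theta R}\circ S\circ e^{\Theta R}$. In the rotating frame,
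\begin{equation}\label{eq:rot}
\wt x_{j+1}=\wt x_j+\frac{\gamma_Nq_j}{\rho_j}S_{\Theta_j}(\wt x_j)+O(s).
\end{equation}
Since $S_{\Theta+\pi}=-S_\Theta$, the fields
\begin{equation}\label{eq:Apsi}
A_\psi=\int_\psi^{\psi+\pi}S_\Theta\,\mathrm d\Theta=\int_\psi^{\psi-\pi}S_\Theta\,\mathrm d\Theta
\end{equation}
satisfy $A_{\psi+\pi}=-A_\psi$. By Lemma~\ref{lem:geom}, some member of a fixed finite list of compositions of their flows lowers $\log\rho$ by at least $1$. We show that \eqref{eq:rot} can follow this composition.

Suppose the reference point is on $\Orb_1$ and $\Theta=\psi+o(1)$ modulo $2\pi$. Stay on $\Orb_1$ until $\Theta$ crosses $\psi+\pi$ modulo $2\pi$, and transfer. Stay on $\Orb_2$ until $\Theta$ crosses $\psi$ modulo $2\pi$, and transfer back. Since $\bar\beta_i\ne0$, each stay has length comparable to $1/\rho$. Put $\varepsilon=\gamma_N/\rho^2$, evaluated at the start of this round trip.

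The remainders in \eqref{eq:rot} sum to $O(s/\rho)=O(\varepsilon\theta_0^{3/2})$, because $s\rho\le s^{3/2}\le\theta_0^{3/2}\gamma$. In particular, $\wt x$ moves by $O(\varepsilon)$ during the round trip. A transfer changes $\Theta$ by $o(1)$ and $\wt x$ by $o(\varepsilon)$.

Divide a stay on $\Orb_i$ into blocks of length $n$, where $n\to\infty$ and $n\rho\to0$. On each block, $\Theta$ advances by $n\rho(\bar\beta_i+o(1))$, and the $q_j$ sum to $n(\bar q_i+o(1))$. The main terms of \eqref{eq:rot} thus form a Riemann sum for $\varepsilon\mu_i\int S_\Theta\,\mathrm d\Theta$. By \eqref{eq:Apsi}, the round trip has the effect
\[
\wt x\longmapsto\wt x+\varepsilon\big[(\mu_1-\mu_2)A_\psi(\wt x)+O(\varepsilon+\theta_0^{3/2})+o(1)\big].
\]
This is an Euler step for $(\mu_1-\mu_2)A_\psi$. Replacing $\psi$ by $\psi+\pi$ reverses its sign. To change $\psi$, we wait on $\Orb_1$ for at most one additional turn, which moves $\wt x$ by $O(\varepsilon)$. Only boundedly many such changes are needed.

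The fields are smooth and independent of $\log\rho$, and the first factor of $\mathcal M$ is compact. Choose $C_2$ so that $\log\rho$ varies by at most $\log C_2-1$ along every composition in the list. Then take $K_0\ge C_2$ large and $\theta_0$ small. By Gronwall's inequality, $O(\rho_0^2/\gamma)$ round trips follow the required composition within distance $1/4$. Since $e^{-3/4}<1/2$, all three assertions follow.
\end{proof}

We next construct a finite sequence of data that produces a large error from any thin state. We treat two cases together. In case (i), we put $\mathcal E=c_*d$ and $\eta=C_1d$, with any fixed $C_1\ge1$. In case (ii), we assume \eqref{eq:sign} and put $\mathcal E=\eta=\varepsilon_0$.

\begin{lemma}\label{lem:steer}
Suppose Assumptions~\ref{a:hyp}--\ref{a:nd} hold. There are $c_*\in(0,1]$ and $K_*,\varepsilon_0>0$, independent of $C_1$, such that the following holds in both cases for small $\gamma$ and $0\le\delta\le c_*d$. For each $(u,V)\in\T(2\eta)$, there are a true initial state within distance $\vartheta$ of $u$ along its strong unstable curve, and a finite noise sequence with $|\xi_j|<K_*\gamma$, for which the filter started from $V$ has an error larger than $\mathcal E$ at some time.
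\end{lemma}

\begin{proof}
In Steps 1--4 we construct a reference path along which the error exceeds $2\mathcal E$, and we stop as soon as this happens. Until then, the state stays in $\T(2\eta)$ by Lemma~\ref{lem:thin}(i). Let $\varsigma$ be the common sign of $\bar\kappa_1$ and $\bar\kappa_2$.

\emph{Step 1: relaxation of the fast variables.} Jump to the stable manifold of $\Orb_1$, follow it, and jump onto $\Orb_1$. Define
\[
P=\rho^2-\tfrac23\gamma_N\mu_1\sum_na_n^3,\qquad \sigma=(w^2+P^2)^{1/2},\qquad \wt\sigma=\max(\sigma,\theta d).
\]
The constant $\theta\in(0,1]$ is fixed in Step 3, and we take $c_*\le\theta$.

Lemma~\ref{lem:step} applies with $s=C(\wt\sigma+\Delta+|f|)$, and it gives $|\wt\sigma'-\wt\sigma|\le Cs^{3/2}$. Put $U=\Delta+A|f|_*$ with $A$ large. By \eqref{eq:s1} and \eqref{eq:s5}, $U'\le\lambda_3U+C\wt\sigma$ for some $\lambda_3<1$. For $\lambda_4\in(\lambda_3,1)$, a large $C_3$ and small $\eta$, it follows that
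\[
U'-C_3\wt\sigma'\le\lambda_4(U-C_3\wt\sigma)-\wt\sigma .
\]
Hence $U\le C_3\wt\sigma$ from some time on. After that time, \eqref{eq:s5} gives, for a large $C_4$,
\[
|f'|_*-C_4\wt\sigma'^2\le\lambda_2(|f|_*-C_4\wt\sigma^2)-\wt\sigma^2 .
\]
After finitely many steps we therefore have, and keep,
\begin{equation}\label{eq:slave}
\Delta+|e|\le C\wt\sigma,\qquad |f|\le C\wt\sigma^2,
\end{equation}
where $C$ is independent of $\theta$.

\emph{Step 2: the slow variables on $\Orb_1$.} Suppose $\sigma\ge\theta d/2$. By \eqref{eq:slave}, \eqref{eq:s2}, \eqref{eq:s4} and \eqref{eq:s6},
\begin{align*}
w'-w&=(\kappa w-\iota P)w+O(\sigma^{5/2}+\gamma\sigma),\\
P'-P&=(2\chi w-\iota P)P+2\gamma_N(q-\mu_1\beta)\ip{a^2}{r}+O(\delta\sigma+\sigma^{5/2}+\gamma\sigma).
\end{align*}
The function $q-\mu_1\beta$ has mean zero on $\Orb_1$. Its coefficient $2\gamma_N\ip{a^2}{r}$ is $O(\theta^{-3/2}\sigma^2)$ and changes by $O(\gamma\sigma)$ per step.

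Given $\epsilon>0$, choose $n$ so that all $n$-step averages of $\kappa,\chi,\iota$ and $q-\mu_1\beta$ on $\Orb_1$ are within $\epsilon\theta^{3/2}$ of their means. Take $c_*\le\epsilon\theta$, and then take $\varepsilon_0$ and $\gamma$ small. Over a block of $n$ steps starting with $\sigma\ge\theta d$, the increment of $(w,P)$ is
\begin{equation}\label{eq:block}
n\big((\bar\kappa_1w-\bar\iota_1P)w,\ (2\bar\chi_1w-\bar\iota_1P)P\big)+O(n\epsilon\sigma^2).
\end{equation}
Note also that $P\ge-C\gamma=-o(\sigma)$.

In case (i), $|w|\le C\mathcal E\le C\epsilon\sigma$. For small $\epsilon$, each block then lowers $\sigma$ by at least $cn\sigma^2$, until $\sigma<\theta d$.

In case (ii), write $(\varsigma w,P)=\sigma(\cos\phi,\sin\phi)$ with $-o(1)\le\phi\le\pi+o(1)$. By \eqref{eq:block}, the increments of $\phi$ and $\log\sigma$ are, respectively,
\[
n\sigma\big[-\varsigma(\bar\kappa_1-2\bar\chi_1)\cos^2\phi\,\sin\phi+O(\epsilon)\big]\qquad\text{and}\qquad n\sigma[\Upsilon(\phi)+O(\epsilon)],
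\]
where
\[
\Upsilon(\phi)=|\bar\kappa_1|\cos^3\phi+2\varsigma\bar\chi_1\cos\phi\,\sin^2\phi-\bar\iota_1\sin\phi .
\]
Condition \eqref{eq:sign} says that $\varsigma(\bar\kappa_1-2\bar\chi_1)>0$. Choose a small $\phi_1>0$ with $\Upsilon\ge|\bar\kappa_1|/2$ on $[-\phi_1,\phi_1]$. For small $\epsilon$, the sector
\begin{equation}\label{eq:sector}
|\phi|\le\phi_1,\qquad\sigma\ge\theta d
\end{equation}
is forward invariant under blocks. In this sector, $\sigma$ increases by at least $cn\sigma^2$ per block, so the error eventually exceeds $2\varepsilon_0$.

On $[\phi_1,\pi]$, the function $\cos^2\phi\,\sin\phi$ vanishes only at $\pi/2$ and $\pi$, and $\Upsilon$ is negative at both points. For a large fixed $A'$ and small $\epsilon$, the function $\log\sigma+A'\phi$ therefore decreases by at least $cn\sigma$ per block outside the sector. Hence the state either enters \eqref{eq:sector} or reaches $\sigma<\theta d$.

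In both cases, it remains to continue from a state on $\Orb_1$ with $\sigma<\theta d$ and \eqref{eq:slave}.

\emph{Step 3: flattening the ensemble.} We repeat the following rule. If $\rho\ge K_0\gamma^{1/2}$, apply Lemma~\ref{lem:flat}. Otherwise stay on $\Orb_1$ for $\lceil\log(1/\gamma)\rceil$ steps. By \eqref{eq:s3}, such a stay changes $\rho$ by $o(\gamma^{1/2})$.

As long as $|w|\le3\theta d$, an induction using Lemma~\ref{lem:flat}(i), \eqref{eq:s1} and \eqref{eq:s5} gives
\[
\rho^2\le2C_2^2\theta d,\qquad \Delta\le C\theta d,\qquad |f|\le C(\theta d)^2 .
\]
Thus Lemma~\ref{lem:step} applies with $s=C_5\theta d$, where $C_5$ is independent of $\theta$. We require $C_5\theta\le\theta_0$.

The successive halvings bring $\rho$ below $K_0\gamma^{1/2}$ in $O((\theta d)^{1/2}/\gamma)=O(\theta^{1/2}/d)$ steps. Since $w'-w=O(s^2)$, the phase error changes by $O(\theta^{5/2}d)$ in that time. We fix $\theta$ so small that this is less than $\theta d$. Then $|w|<2\theta d$ at the end of the descent, and from that time on the rule maintains
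\begin{equation}\label{eq:hold}
\rho\le2C_2K_0\gamma^{1/2}.
\end{equation}

\emph{Step 4: growth of the phase error.} We continue with the same rule. Since $s^{3/2}\le\gamma$, \eqref{eq:s6} and \eqref{eq:hold} give
\begin{equation}\label{eq:grow}
w'-w=\kappa w^2+O(\gamma|w|+\gamma^2).
\end{equation}
Divide time into segments, each consisting of a stay and the transfer that follows it, if there is one. A segment has $O(\gamma^{-1/2})$ steps, so $w$ changes along it by $o(|w|+\gamma)$. The stays are long and the transfers are relatively short. Hence the average of $\varsigma\kappa$ over a segment is at least $\kappa_0/2$, where $\kappa_0=\min_i|\bar\kappa_i|$.

It follows that there is a constant $K_1$ such that a segment starting with $|w|\ge K_1\gamma$ increases $\varsigma w$ by at least $\kappa_0w^2/4$ times its length. After $O(1/\gamma)$ steps, we thus have $\varsigma w>-K_1\gamma$ at the end of a segment.

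At this moment, and only once, we move the reference point along its periodic orbit by the flow time $-4\varsigma K_1\gamma$. The splitting, $g$ and $\omega$ are smooth along that orbit. The shift therefore increases $\varsigma w$ by $4K_1\gamma+o(\gamma)$. It changes $a$ and $r$ by $O(\gamma(\rho+s))$ and $\Delta$ by $O(\gamma)$, which the error terms above absorb. It also adds $O(\gamma)$ to $f$. This addition decays geometrically by \eqref{eq:s5}, so its total contribution to $w$ through \eqref{eq:s6} is $O(s\gamma)=o(\gamma)$.

Now $\varsigma w\ge2K_1\gamma$. After $O(1/\gamma)$ further steps, a segment ends with $2\theta d\le\varsigma w\le3\theta d$. In case (i), the error has then exceeded $2c_*d$, provided $c_*$ is small. In case (ii), transfer to $\Orb_1$ if necessary and wait there for $O(1)$ steps, so that \eqref{eq:slave} holds again. We still have $P=O(\gamma)$ and $\varsigma w\ge\theta d$. The state is thus in the sector \eqref{eq:sector}, and the error exceeds $2\varepsilon_0$ by Step 2.

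\emph{Step 5: realization by a true orbit.} If the shift in Step 4 was used, undo it by flowing the later part of the reference path. This moves that part by at most $4K_1\gamma\sup_\Lambda|F|$. The resulting path has $O(1/\gamma)$ jumps of size $O(\vartheta^2)$.

Remove the jumps one at a time, starting with the last. By local product structure, there is a point on the strong unstable curve of the point before the jump whose forward orbit stays within $O(\vartheta^2)$ of the orbit after the jump. The correction decays exponentially backward in time. It is therefore $o(\vartheta^2)$ at the preceding jump, and the constants do not grow.

We obtain a true orbit that starts on the strong unstable curve of $u$ at distance $O(\vartheta^2)$, and stays within $O(\vartheta^2/\gamma)=o(\gamma)$ of the unshifted path. Relative to this orbit, the data have noise less than $K_*\gamma$, where
\[
K_*=1+4K_1|H|\sup_\Lambda|F|.
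\]
The true error differs from the error relative to the reference path by $O(\gamma)=o(\mathcal E)$. It therefore exceeds $\mathcal E$.
\end{proof}

It remains to show that such data occur by chance.

\begin{assumption}\label{a:noise}
The variables $\xi_j/\gamma$ are i.i.d.\ and independent of $u_0$. Their density vanishes outside the closed ball of radius $K$, and it is positive and Lipschitz on that ball.
\end{assumption}

An example is the standard Gaussian law conditioned on the ball.

\begin{thm}\label{thm:lower}
Suppose Assumptions~\ref{a:hyp}--\ref{a:nd} hold, and let $N\ge3$. There are $c_*,K_*,\varepsilon_0>0$ such that, for all $K\ge K_*$ and $L\ge1$, there is $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, let the noise satisfy Assumption~\ref{a:noise}, and let
\[
0\le\alpha-1\le c_*\gamma^{2/3}.
\]
Fix an ensemble $V_0$ and a strong unstable curve in $\Lambda$. For arclength-almost every $u_0$ on this curve for which $V_0$ is $L$-admissible, the following hold.
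\begin{enumerate}[label=(\roman*)]
\item With probability one, $\sup_j|e_j|>c_*\gamma^{2/3}$.
\item If \eqref{eq:sign} holds, then with probability one $\sup_j|e_j|>\varepsilon_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $C_1$ from Lemma~\ref{lem:thin}(ii), and define $\mathcal E$ and $\eta$ as before Lemma~\ref{lem:steer}.

For $(u,V)\in\T(2\eta)$, draw the true initial state uniformly from the strong unstable interval of radius $2\vartheta$ around $u$. Let $\mathsf p(u,V)$ be the probability that the filter started from $V$ ever has an error larger than $\mathcal E$. The error at a given time is continuous in $V$, the truth and the noise. Hence $\mathsf p>0$ by Lemma~\ref{lem:steer}, and $\mathsf p$ is lower semicontinuous by Fatou's lemma. By compactness, $\mathsf p\ge\mathsf p_0>0$ on $\T(2\eta)$. The number $\mathsf p_0$ may depend on all the parameters, which are now fixed.

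Let $u_0$ be uniform on a compact piece of the given curve. By successive subdivision, choose refining partitions $\mathcal P_n$ of this piece into intervals whose images under $\Psi^n$ have lengths in $[4\vartheta,C\vartheta]$ for all large $n$. Let $\mathcal F_n$ be generated by $y_1,\dots,y_n$ and the interval $I_n\in\mathcal P_n$ containing $u_0$. Then $V_n$ is $\mathcal F_n$-measurable, and $\bigvee_n\mathcal F_n$ determines $u_0$ and the noise.

Given $\mathcal F_n$, the density of $u_0$ at $x\in I_n$ is proportional to the product over $j\le n$ of the noise density at $(y_j-H\Psi^jx)/\gamma$. The $j$th argument varies over $I_n$ by at most $C'\gamma\lambda^{n-j}$. Consider the event
\[
\mathcal B_n=\{|\xi_j|/\gamma\le K-C'\gamma\lambda^{n-j}\text{ for all }j\le n\}.
\]
On $\mathcal B_n$, all these arguments lie in the ball, where the logarithm of the noise density is Lipschitz. The conditional density then varies over $I_n$ by a factor bounded independently of $n$. By bounded distortion, the conditional law of $u_n$ is at least a fixed multiple of normalized arclength on $\Psi^nI_n$.

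Extend the noise to negative times. The event defined like $\mathcal B_n$, but with all integers $j\le n$, is contained in $\mathcal B_n$ and is stationary in $n$. It has positive probability because $\sum_i\lambda^i<\infty$. By the ergodic theorem, $\mathcal B_n$ occurs infinitely often almost surely.

Let $\mathcal Z$ be the event that $V_0$ is $L$-admissible for $u_0$ and $\sup_j|e_j|\le\mathcal E$. On $\mathcal Z$, Lemma~\ref{lem:thin} gives $(u_n,V_n)\in\T(\eta)$ for all $n\ge j_1$. Replacing $u_n$ by the midpoint of $\Psi^nI_n$ gives a state in $\T(2\eta)$. Therefore, for large $n$,
\[
\Prob(\mathcal Z^c\mid\mathcal F_n)\ge c\,\mathsf p_0\qquad\text{on }\mathcal Z\cap\mathcal B_n .
\]
By L\'evy's zero--one law, the left side tends to zero almost surely on $\mathcal Z$. Hence $\Prob(\mathcal Z)=0$, and Fubini's theorem completes the proof.
\end{proof}

The physical (SRB) measure of $\Lambda$ has absolutely continuous conditional measures on strong unstable curves. Theorem~\ref{thm:lower} thus also holds for SRB-almost every $u_0$ for which $V_0$ is admissible.

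\begin{corollary}
Suppose Assumptions~\ref{a:hyp}--\ref{a:nd} hold. Fix $N\ge3$, $K\ge K_*$ and $L\ge2$. Let $\alpha_c(\gamma)$ be the infimum of the factors $\alpha\ge1$ for which \eqref{eq:accurate} holds for every $u_0\in\Lambda$, every $L$-admissible ensemble and every noise sequence allowed by \eqref{eq:model}. Then, for small $\gamma$,
\[
c_*\gamma^{2/3}\le\alpha_c(\gamma)-1\le C_*\gamma^{2/3}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take an ensemble with mean $u\in\Lambda$ such that $X_0X_0^*$ is the orthogonal projection onto $E^{cu}(u)$. It is $L$-admissible for all $u_0\in\Lambda$ close enough to $u$. Apply Theorem~\ref{thm:lower}(i), noting that $C\gamma<c_*\gamma^{2/3}$ for small $\gamma$.
\end{proof}

\section{Summary and discussion}\label{sec:discussion}
For hyperbolic flows with observed unstable and neutral directions, small bounded noise and an admissible initial ensemble, an inflation of order $\gamma^{2/3}$ keeps the ETKF accurate for all time. This requires only $k+2$ members, even in infinite dimensions. For generic finite-dimensional attractors with one unstable direction and a large enough noise bound, the same order is necessary at every fixed ensemble size. The obstruction comes from the quadratic term in the evolution of the members, which would be absent if the covariance were propagated by the linearized model.

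The results have several limitations. Theorem~\ref{thm:lower} concerns the supremum of the error along a realization. The stretches of data used in its proof are rare, and we give no bound on the waiting time. In particular, we do not determine the threshold for a bound on $\sup_j\mathbb E|e_j|^2$, which may be smaller. The constants and the range of $\gamma$ depend on $N$. The lower bound uses the symmetric transform, and it does not cover randomly rotated ensembles. Finally, our hypotheses exclude the Lorenz~'63 attractor and are not known for chaotic Lorenz~'96 or Navier--Stokes attractors.

Necessity for $k\ge2$ remains open. In that case the unstable frame rotates by an $O(k)$-valued cocycle, and a counterpart of Lemma~\ref{lem:flat} would have to control this rotation too.

\appendix
\section{Flattening a finite set by quadratic shears}
We use the orbit theorem \cite{Su} in the following form. The set reachable from a point by the flows of a family of smooth vector fields, in both time directions, is an immersed submanifold. All iterated Lie brackets of the fields are tangent to it.

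\begin{lemma}\label{lem:geom}
Let $N\ge3$. There is a finite list of compositions of forward flows of the fields $A_\psi$ in \eqref{eq:Apsi} such that, from each $x\in\mathcal M$, one of them lowers $\log\rho$ by at least $1$.
\end{lemma}

\begin{proof}
The fields do not depend on $\log\rho$. By compactness and concatenation, it suffices to lower $\rho$ strictly from each point.

The field $A_\psi$ is a trigonometric polynomial in $\psi$, and $S_\psi=-\frac12\partial_\psi A_\psi$. Hence $S_\psi$ is a finite linear combination of the fields $A_{\psi'}$. Since $A_{\psi'+\pi}=-A_{\psi'}$, the Lie--Trotter formula approximates the flow of $S_\psi$, in either direction, by compositions of their forward flows. As $R$ preserves $\rho$, it suffices to lower $\rho$ strictly with the flows of $R$ and $S$. Suppose that this is impossible from a point $x_0$ of thickness $\rho_0$.

For a $2\times N$ matrix $Z$, viewed as $N$ points in the plane, put $\mathcal D(Z)=\det(Z^\circ Z^{\circ*})^{1/2}$. We say that $Z$ represents $(a,b,\log\rho)$ if the rows of $Z^\circ$ span the same plane as $a,b$, and $\mathcal D(Z)=\rho$. Choose a centered $Z_0$ representing $x_0$ with $Z_0Z_0^*=\rho_0I$.

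Let $\mathcal G$ be the group generated by the shears $(z_1,z_2)\mapsto(z_1,z_2+tz_1^2)$ in all rotated coordinate systems. We claim that $\mathcal D\ge\rho_0$ on $\mathcal GZ_0$. Suppose that $Z$ represents a point reachable from $x_0$, and consider one shear. After applying the flow of $R$, we may write the centered rows of $Z$, in the coordinates of that shear, as $c_1a$ and $c_2a\pm\rho b/c_1$ with $c_1>0$. The sheared matrix represents $(a,r/|r|,\log|r|)$, where
\[
r=\rho b\pm tc_1^3\,\Pi_a(a^2).
\]
As long as $r\ne0$, this is a reparametrized trajectory of $S$. By hypothesis, $|r|\ge\rho_0$ along it, so $r$ never vanishes. The claim follows by induction on the number of shears.

By the orbit theorem, the derivative of $\mathcal D$ at $Z_0$ vanishes along the Lie algebra generated by the shears. The shears are the Hamiltonian flows of cubes of linear forms, and these cubes span all cubic forms. In the complex coordinate $\zeta=z_1+iz_2$, the Poisson bracket $\{\zeta^j,\zeta^2\bar\zeta\}$ is a nonzero multiple of $\zeta^{j+1}$. The Lie algebra therefore contains the Hamiltonian fields of $\operatorname{Re}\zeta^j$ and $\operatorname{Im}\zeta^j$ for all $j\ge3$.

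Let $\zeta_1,\dots,\zeta_N$ be the points of $Z_0$. Since $Z_0$ is centered and $Z_0Z_0^*=\rho_0I$, the derivative of $\log\mathcal D$ along the field $(\partial_2\mathcal H,-\partial_1\mathcal H)$ of a Hamiltonian $\mathcal H$ is
\[
\rho_0^{-1}\sum_{n=1}^N(z_1\partial_2\mathcal H-z_2\partial_1\mathcal H)(\zeta_n).
\]
The operator $z_1\partial_2-z_2\partial_1$ sends $\zeta^j$ to $ij\zeta^j$. Hence $\sum_n\zeta_n^j=0$ for every $j\ge3$. The Vandermonde determinant of the distinct nonzero values among the $\zeta_n$ shows that there are no such values. This contradicts $\rho_0>0$.
\end{proof}

\section{Genericity of the nondegeneracy condition}
A hyperbolic attractor persists under small perturbations of $F$, and so does Assumption~\ref{a:obs}. Both also persist under any smooth positive time change, which leaves $\Lambda$ and $E^{cu}$ unchanged \cite{FH}.

\begin{proposition}\label{prop:generic}
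Fix $H$ and $h$, and let $F$ satisfy Assumptions~\ref{a:hyp}--\ref{a:attr}.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{a:nd} holds on a residual subset of a $C^\infty$ neighborhood of $F$.
\item Some smooth time change of $F$ has a neighborhood in which Assumption~\ref{a:nd} and \eqref{eq:sign} hold together on a residual subset.
\end{enumerate}
\end{proposition}

\begin{proof}
Hyperbolic periodic orbits and the averages of \eqref{eq:coeff} over them depend continuously on $F$. Thus \eqref{eq:nd} and \eqref{eq:sign} are open conditions. There are countably many periodic orbits, and multiplying $F$ by a constant rescales their periods. Irrationality of all the ratios of periods to $h$ is therefore a residual condition. It remains to produce the open conditions. We use two time changes of the form $(1+s\varphi)F$, where $\varphi$ is supported near a periodic orbit $\Orb$ with positive multiplier and vanishes on $\Orb$.

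\emph{Changing $\bar\beta$.} Let $v$ be a periodic unstable Floquet vector, so that $D\Psi_tv=e^{\varpi t}v\circ\Psi_t$ with $\varpi>0$. Choose $\varphi$ with $D\varphi(v)=\varpi$ on $\Orb$. The variational equation shows that the new Floquet vector is $v_s=v+sF$, with the same exponent. Hence
\[
g_s=v_s\Big(\sum_{i\ge0}e^{-2\varpi hi}\,|Hv_s\circ\Psi^{-i}|^2\Big)^{-1/2}.
\]
By Assumption~\ref{a:obs}, this formula defines $\bar\beta$ as a real analytic function of $s\in\R$. As $s\to\infty$, $g_s$ tends to a positive multiple of $F$, so $\bar\beta$ has a negative limit. Thus $\bar\beta\ne0$ for arbitrarily small $s$. In that case $\omega\not\equiv0$ on $\Orb$, because $\omega'=\tau\omega+(1+\tau)\beta$.

\emph{Changing $\bar q$ and $\bar\kappa$.} Let $\varphi\ge0$ be the squared distance to $\Orb$, multiplied by a cutoff. The linearized flow along $\Orb$ is unchanged, and so are $g,\ell,\beta$ and $\omega$. By the second variational equation, $Q(x,\wt x)$ changes by
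\[
s\int_0^hD^2\varphi(D\Psi_tx,D\Psi_t\wt x)\,\mathrm dt .
\]
On $\Orb$, we have $D^2\varphi(F,\cdot)=0$ and $D^2\varphi(g,g)>0$. Hence $\bar\chi$ is unchanged, and $\bar q$ is a strictly increasing affine function of $s$. If $\bar\beta\ne0$, then $\bar\kappa$ is a strictly decreasing affine function of $s$.

\emph{Choice of the orbits.} The set $\Lambda$ contains a suspended horseshoe on two symbols $\mathsf A,\mathsf B$, in which the sign of the unstable multiplier is multiplicative in the symbols. Let $\Orb_1$ have the word $\mathsf A^2\mathsf B^2$. The two time changes, with arbitrarily small parameters, give $\bar\beta_1\bar\kappa_1\ne0$. Let $\Orb_2$ have the word $(\mathsf A^2\mathsf B^2)^n\mathsf A^2$. Both multipliers are positive. Since $\kappa$ is continuous on $\Lambda$, we have $\bar\kappa_1\bar\kappa_2>0$ for large $n$. Small time changes supported near $\Orb_2$ now give the remaining conditions in \eqref{eq:nd}. This proves (i).

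For (ii), take $s$ large and positive in the second time change at $\Orb_1$. This is allowed because $\varphi\ge0$. Then $|\bar\kappa_1|>2|\bar\chi_1|$, which implies \eqref{eq:sign}. Choose and perturb $\Orb_2$ as before.
\end{proof}

\end{document}
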